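# Small Stakes Suffice: Games of Optimal Size for Linear Programs with Integer Data, and Tournaments for Real Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brooks and Reny (2023) attach to each linear programming (LP) problem a matrix game in which every equilibrium yields a saddle point or an unbounded direction. Their payoffs contain a solution bound that can be exponentially large. For integer data we remove this bound from the payoffs and determine, up to a constant factor, how many strategies are needed. Consider a problem with $m$ constraints, $n$ variables and $\ell$-bit data, and let $k=m+n+1$. For each $1\le q\le \ell$ we construct a game with $q$-bit payoffs and

$$O\Big(k\sqrt{\ell/q}+\frac{k\ell}{q+\log k\ell}\Big)$$

strategies in which every equilibrium yields, exactly, a strictly complementary saddle point or an unbounded direction. For $q=1$ all payoffs are $\pm1$. When $m=n$, this order is optimal in the worst case among $q$-bit games from which the solution is read, up to scale, by a linear map with $q$-bit coefficients. For arbitrary real data we construct a generalized rock–paper–scissors game whose unique equilibrium solves the problem to any prescribed accuracy, and exactly after rounding when the accuracy is fine enough. Thus the minimax theorem for these games alone gives strong duality over the reals.

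**Keywords:** Matrix games, linear programming, win–lose games, tournaments.

**JEL Codes:** C61, C72.

## 1 Introduction

Dantzig (1951) proposed a symmetric game for solving an LP problem, and noticed that some of its equilibria may be uninformative. Adler (2013) closed this gap by building a bound on the solutions into the game. Brooks and Reny (2023) then found a game in which every equilibrium yields either a saddle point or an unbounded direction, so that strong duality follows at once from the minimax theorem. Von Stengel (2024) gave another such game. Most recently, Adler and von Stengel (2026) simplified both proofs and added a third game, a variant of which always yields strictly complementary solutions.

All of these single-game reductions place a large bound, or its reciprocal, in the payoff matrix. Suppose that the problem has $n$ variables, $n$ constraints and $\ell$-bit integer data. The bound can then require on the order of $n\ell$ bits, so the game has far larger stakes than the problem that it solves. One may ask whether such stakes are needed, and how many more strategies it takes to do without them.

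We answer both questions for integer data, and hence for rational data once denominators are cleared. Let $k=m+n+1$, and let $1\le q\le\ell$ be the number of bits allowed in a payoff. Theorem 1 obtains the conclusion of Brooks and Reny, together with strict complementarity, from a game whose number of strategies is of order

$$\Phi(k,\ell,q):=k\sqrt{\ell/q}+\frac{k\ell}{q+\log k\ell}.$$

In particular, $O(m+n)$ strategies suffice with payoffs no longer than the data. For bounded data, $O(m+n)$ strategies suffice with payoffs $\pm1$. Like the proof of Brooks and Reny, ours uses neither the minimax theorem nor any separation result. Theorem 2 shows that, for $m=n$ and linear read-outs with $q$-bit coefficients, the order $\Phi$ cannot be improved for any $\ell$ and $q$.

Trading large coefficients for extra variables is an old idea. Itai (1978) does this for linear programs by binary expansion, and Abbott, Kane, and Valiant (2005) do it for bimatrix games, with win–lose games that are not zero-sum. For $q=1$, binary expansion would give $O(k(\ell+\log k))$ strategies in our construction. Two further devices remove the surplus, which is at most a logarithmic factor. One is a two-level grouping of digits, in the spirit of Pippenger (1980). The other uses a Hadamard matrix to gain logarithmically many bits per strategy.¹

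Section 4 restricts the game much further. A *tournament game* is a symmetric game in which, of any two distinct strategies, one beats the other by one unit. Such a game has exactly one equilibrium (Fisher and Ryan, 1992; Laffond, Laslier, and Le Breton, 1993). Binary expansion does not apply directly here, because it relies on zero entries and on pairs of opposite rows, and a tournament permits neither. Theorem 3 nevertheless reduces every LP problem with real data to one explicit tournament game. The cost is that the equilibrium gives an approximate solution, which is then rounded to an exact one.

¹ That $\pm1$ matrices of order $N$ can produce numbers with $\Theta(N\log N)$ bits is known; see Alon and Vu (1997). Hansen, Ibsen-Jensen, Podolskii, and Tsigaridas (2013) use this to construct win–lose games with very small equilibrium probabilities. We need many prescribed multiplications at once, and give a direct construction.

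## 2 Preliminaries

All numbers are real, logarithms are to base 2, and constants hidden by $O(\cdot)$ are absolute. Vector inequalities, including strict ones, hold in every coordinate. We write $\mathbf 1$ for a vector of ones, $e_i$ for a unit vector, and $X^+,X^-$ for the entrywise positive and negative parts of $X$. For a vector $p$ and a set $V$ of coordinates, $p(V):=\sum_{i\in V}p_i$. A matrix or vector is *$q$-bit* if its entries are integers of absolute value less than $2^q$.

The $m\times n$ *LP problem* $(A,b,c)$ consists of the programs

$$\max\{c^\top x: Ax\le b,\ x\ge0\}\quad\text{and}\quad\min\{b^\top y: A^\top y\ge c,\ y\ge 0\}.$$

Feasible solutions satisfy $c^\top x\le y^\top Ax\le b^\top y$ (weak duality). A *saddle point* is a feasible pair with $c^\top x=b^\top y$. It is *strictly complementary* if $x+(A^\top y-c)>0$ and $y+(b-Ax)>0$.

Following Brooks and Reny, an *unbounded direction* is a pair $(x,y)\ge0$ with $Ax\le0$, $A^\top y\ge0$ and $c^\top x>b^\top y$. If one exists, then one program is infeasible and the other is infeasible or unbounded. So the existence of a saddle point or an unbounded direction implies the strong duality theorem.

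Put $k:=m+n+1$. Dantzig's skew-symmetric matrix of order $k$ is

$$D:=\begin{bmatrix}0&-A^\top&c\\ A&0&-b\\ -c^\top&b^\top&0\end{bmatrix}.$$

After Tucker (1956), call $z=(x,y,t)\ge0$ a *Tucker vector* if

$$Dz\le0\quad\text{and}\quad z-Dz>0. \tag{1}$$

If $t>0$, then (1) and weak duality make $(x/t,y/t)$ a strictly complementary saddle point. If $t=0$, then $Dz\le0$ and the last coordinate of $z-Dz>0$ make $(x,y)$ an unbounded direction. We do not assume that Tucker vectors exist.

An *equilibrium* of a matrix game $P$ is a pair $(s,p)$ of probability vectors, for the row and column players, such that $Pp\le\nu\mathbf 1$ and $P^\top s\ge\nu\mathbf 1$ for some number $\nu$. The minimax theorem asserts that an equilibrium exists.

A solution of $Cw=d$, $w\ge0$ is *basic* if the columns of $C$ on its support are linearly independent. Each support carries at most one basic solution, so there are finitely many. The following lemma is standard. Part (a) is the argument that Brooks and Reny also use.

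**Lemma 1.** *(a) From any solution of $Cw=d$, $w\ge0$, one can reach a basic solution whose last coordinate is no larger. This takes at most one elimination step for each column of $C$.*

*(b) Suppose that $C$ and $d$ are integral, and that $C$ has $\mu$ rows and entries of absolute value at most $U\ge1$. Then each basic solution is an integer vector divided by a positive integer no greater than $(\mu U)^\mu$.*

*Proof.* (a) If $w$ is not basic, take $e\ne0$ with $Ce=0$ and with support inside that of $w$. Choose its sign so that its last coordinate is non-negative and some coordinate is positive. Replace $w$ by $w-e\min_{j:e_j>0}(w_j/e_j)$. This step shrinks the support and does not raise the last coordinate.

(b) Apply Cramer's rule to a non-singular square submatrix on the columns in the support. Its determinant is at most $\mu!\,U^\mu$ in absolute value. □

The next lemma performs many large multiplications with small coefficients.

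**Lemma 2.** *Let $g,q,\tau$ be non-negative integers with $g\le q+\tau$. Let $y_1,\dots,y_M$ be distinct variables, and let $y'_1,\dots,y'_M$ be variables, some of which may be among the $y_i$. There is a system of $O(M+2^\tau)$ homogeneous linear equations in these and $O(M+2^\tau)$ auxiliary variables, with integer coefficients of absolute value at most $2^q$, that is equivalent to the following: $y_i'=2^gy_i$ for all $i$, and each auxiliary variable equals a specified non-negative combination of the $y_i$.*

*Proof.* Let $h:=2^{\max\{g-q,0\}}\le 2^\tau$. Let $H$ be the Sylvester–Hadamard matrix of order $h$, so that $H$ has entries $\pm1$ and $H^\top H=hI$. Split the indices into groups of $h$, padding the last group with zeros. For each group introduce $h$-vectors $\omega^+,\omega^-$ and impose

$$\omega^+=H^+y,\qquad \omega^-=H^-y,\qquad y'=(2^g/h)\,H^\top(\omega^+-\omega^-),$$

omitting the padded coordinates of the third equation. Given the first two equations, the third says $y'=2^gy$. Finally, $2^g/h$ is an integer no greater than $2^q$. □

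## 3 The Small-Stakes Game

Here is the main result.

**Theorem 1.** *Let $(A,b,c)$ be an $m\times n$ LP problem with $\ell$-bit integer data, let $k=m+n+1$, and let $q$ be an integer with $1\le q\le\ell$. There is an explicit game $P$ with $O(\Phi(k,\ell,q))$ rows and columns, whose payoffs are odd $q$-bit integers, and there are disjoint sets $V_1,\dots,V_k$ of four columns each, with the following property.*

*Let $p$ be the column player's strategy in any equilibrium, and put $(x,y,t):=(p(V_1),\dots,p(V_k))$. Then either $t>0$ and $(x/t,y/t)$ is a strictly complementary saddle point, or $t=0$ and $(x,y)$ is an unbounded direction.*

*Proof.* **Step 1: The target system.** Define

$$\lambda:=\lceil \ell/q\rceil,\qquad \tau:=\lfloor\tfrac12\log k\lambda\rfloor,\qquad\gamma:=q+\tau .$$

Since $\log k\ell\le\log k\lambda+\log q\le 2\tau+2+q$, we have

$$q+\log k\ell\le4\gamma,\qquad 2^\tau\le k\sqrt\lambda,\qquad\lambda\le2\ell/q. \tag{2}$$

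Let $J:=\lceil (k+1)(\ell+\lceil\log(k+1)\rceil)/\gamma\rceil$ and $\alpha:=2^{\gamma J}$, so that

$$\alpha\ge\big((k+1)2^\ell\big)^{k+1}. \tag{3}$$

The game will enforce the following inequalities on $z\in\mathbb R^k$ and $\theta\in\mathbb R$:²

$$Dz\le0,\qquad Dz-z+\theta\mathbf 1\le0,\qquad\mathbf 1^\top z-\alpha\theta\le0. \tag{4}$$

Any non-zero solution $(z,\theta)\ge0$ of (4) has $\theta>0$, by the last inequality. Hence $z$ is then a Tucker vector.

**Step 2: Equations for $\alpha\theta$ and $Dz$.** Put $\theta_0:=\theta$ and introduce variables $\theta_1,\dots,\theta_J$. Use Lemma 2 to impose $\theta_{r+1}=2^\gamma\theta_r$ for $0\le r<J$. Then $\theta_J=\alpha\theta$.

Next, let $\kappa:=\min\{\lceil\sqrt\lambda\rceil,\lfloor\gamma/q\rfloor\}\ge1$ and $R:=\lceil\lambda/\kappa\rceil$. Expand $D^+$ and $D^-$ in base $2^q$:

$$D^\pm=\sum_{r=0}^{R-1}\sum_{s=0}^{\kappa-1}2^{q(r\kappa+s)}D^\pm_{r,s},$$

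where the $D^\pm_{r,s}$ are non-negative $q$-bit matrices. Put $z^{(0)}:=z$ and introduce $k$-vectors $z^{(1)},\dots,z^{(R-1)}$. Since $q\kappa\le\gamma$, a second use of Lemma 2 imposes all of the relations $z^{(r+1)}=2^{q\kappa}z^{(r)}$ at once. Finally, put $f^\pm_\kappa:=0$ and introduce $k$-vectors $f^\pm_s$ with the equations

$$f^\pm_s=2^qf^\pm_{s+1}+\sum_{r=0}^{R-1}D^\pm_{r,s}z^{(r)}\qquad(0\le s<\kappa).$$

These give $f_0^\pm=D^\pm z$.

Let $\xi$ be the vector of all variables, including $z$, $\theta$ and the auxiliary ones. For each $(z,\theta)$, the equations have exactly one solution $\xi(z,\theta)$. It is linear in $(z,\theta)$, and it is non-negative whenever $(z,\theta)$ is.

There are $O(J+kR+k\kappa+2^\tau)$ variables and equations. By (2) and the definitions,

$$J=O(k+k\ell/\gamma),\qquad\kappa\le\lceil\sqrt\lambda\rceil,\qquad R\le1+\sqrt\lambda+4\ell/\gamma .$$

So the total is $O(k\sqrt\lambda+k\ell/\gamma)$, which is $O(\Phi(k,\ell,q))$ by (2).

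**Step 3: The game.** Let $W$ be the matrix with one column for each variable and with the following rows. Each equation, written as a linear form that must vanish, contributes that form and its negative. In addition, there are three groups of *main rows*:

$$f_0^+-f_0^-,\qquad f_0^+-f_0^--z+\theta\mathbf 1,\qquad\mathbf 1^\top z-\theta_J .$$

At $\xi(z,\theta)$, the main rows equal the left sides of (4).

The entries of $W$ are integers with $|2W_{ij}|\le2^{q+1}\le4(2^q-1)$. So $2W_{ij}$ is a sum of four odd $q$-bit integers, which we take as nearly equal as possible. Obtain $P$ by replacing each entry $W_{ij}$ with the $4\times4$ circulant matrix formed from those integers. Every row and every column of this block sums to $2W_{ij}$. Let $V_j$ be the four columns that replace the column of $z_j$.

**Step 4: Equilibria.** Take any equilibrium of $P$, with payoff $\nu$. Add the row player's probabilities within blocks to get $\eta$, and the column player's to get $\xi$. Summing the four equilibrium inequalities in each block gives

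$$W\xi\le2\nu\mathbf 1\quad\text{and}\quad W^\top\eta\ge2\nu\mathbf 1 .$$

If $\nu\le0$, then $W\xi\le0$, so all of the equations hold and $\xi=\xi(z,\theta)$. Because $\xi\ne0$, the pair $(z,\theta)$ is a non-zero, non-negative solution of (4). Hence $z=(p(V_1),\dots,p(V_k))$ is a Tucker vector, and the conclusion follows.

It remains to rule out $\nu>0$. In that case $\eta^\top W\xi'>0$ for every non-zero $\xi'\ge0$. Let $u,v\in\mathbb R^k$ and $\rho\in\mathbb R$ be the weights that $\eta$ places on the three groups of main rows. Take $\xi'=\xi(e_j,0)$ for each $j$, and then $\xi'=\xi(0,1)$. The equation rows vanish at these vectors. Using $D^\top=-D$, we obtain

$$D(u+v)+v<\rho\mathbf 1\quad\text{and}\quad\mathbf 1^\top v>\alpha\rho .$$

After scaling, we have a solution with $\rho<1/\alpha$ of the system

$$Du+(D+I)v+\sigma-\rho\mathbf 1=0,\qquad\mathbf 1^\top v=1,\qquad(u,v,\sigma,\rho)\ge0. \tag{5}$$

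By Lemma 1(a), some basic solution also has $\rho<1/\alpha$. The system has $k+1$ equations, so Lemma 1(b) and (3) force $\rho=0$ in that solution. Then $D(u+v)+v\le0$. Multiplying by $(u+v)^\top$ and using skew-symmetry gives

$$0\ge(u+v)^\top v\ge v^\top v>0,$$

a contradiction. □

To state the converse, let $P$ be a game and let $\Pi$ be a matrix with $n$ rows and one column for each column of $P$. Say that $(P,\Pi)$ *displays* $x\in\mathbb R^n$ if $\Pi p$ is a positive multiple of $x$ for every equilibrium strategy $p$ of the column player.³ When an LP problem has a unique optimal primal solution, the game of Brooks and Reny and the game of Theorem 1 both display it, with $\Pi$ a matrix of zeros and ones.

**Theorem 2.** *Let $n\ge4$ and $1\le q\le\ell$ be integers. There is an $n\times n$ LP problem with $\ell$-bit integer data and a unique optimal primal solution $\bar x$ with the following property. If $P$ and $\Pi$ are $q$-bit and $(P,\Pi)$ displays $\bar x$, then $P$ has at least $\Phi(n,\ell,q)/30$ rows or at least that many columns.*

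*Proof.* Let $h:=\lfloor n/2\rfloor$, so that $h-1\ge n/5$ and $h(n-h)\ge n^2/5$. For any digits $d_{ji}\in\{0,\dots,2^\ell-1\}$, consider maximizing $\mathbf 1^\top x$ over $x\ge0$ subject to

$$x_j\le1+(2^\ell-1)\sum_{i<j}x_i\quad(j\le h),\qquad x_j\le\sum_{i\le h}d_{ji}x_i\quad(j>h).$$

Let $\bar x$ satisfy every constraint with equality. By induction on $j$, each feasible $x$ has $x\le\bar x$, so $\bar x$ is the unique optimum. For $j\le h$ we have $\bar x_j=2^{\ell(j-1)}$. For $j>h$, the $d_{ji}$ are the base-$2^\ell$ digits of $\bar x_j$. We therefore have $2^{\ell h(n-h)}$ distinct optima. No two are proportional, since $\bar x_1=1$.

Let $N$ be the least integer such that each of these optima is displayed by some $q$-bit pair whose game has at most $N$ rows and at most $N$ columns. It suffices to show that $N\ge\Phi(n,\ell,q)/30$. By duplicating rows and columns of $P$, and the corresponding columns of $\Pi$, we may assume that each game is $N\times N$.

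First, there are at most $2^{(q+1)(N^2+nN)}$ such pairs. Each game has an equilibrium, so each pair displays at most one of the optima. Hence $N^2+nN\ge n^2\ell/(10q)$. Since $\ell\ge q$ and $1/144+1/12<1/10$, this implies

$$N\ge\tfrac1{12}\,n\sqrt{\ell/q}. \tag{6}$$

Second, fix a pair that displays one of the optima, and consider the system

$$Pp+\sigma-\rho\mathbf 1=-2^q\mathbf 1,\qquad\mathbf 1^\top p=1,\qquad(p,\sigma,\rho)\ge0 .$$

The column player's equilibrium strategies are the $p$ in those solutions that minimize $\rho$. By Lemma 1, one of them has a common denominator $\Delta\le((N+1)2^q)^{N+1}$. For this $p$ we have $(\Pi p)_1\ge1/\Delta$ and $(\Pi p)_h\le2^q$. The ratio of the latter to the former is $2^{\ell(h-1)}$, and so

$$n\ell/5\le q+\log\Delta\le3N\big(q+\log(N+1)\big).$$

Either $N\ge n\ell$ or $\log(N+1)\le\log n\ell$. In both cases,

$$N\ge\frac{n\ell}{15(q+\log n\ell)}. \tag{7}$$

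Averaging (6) and (7) completes the proof. □

**Remark 1.** When $m=n$ we have $\Phi(k,\ell,q)\le3\Phi(n,\ell,q)$. So the two theorems match up to an absolute constant for all $n\ge4$ and $1\le q\le\ell$. The lower bound allows $P$ and $\Pi$ to depend on the problem in any way, even through knowledge of its solution.

**Remark 2.** The two ends of the trade-off are of particular interest.

I. *For $q=\ell$ the game has $O(m+n)$ strategies.* This is within a constant factor of the size of the Brooks–Reny game. On the problems in Theorem 2, however, their solution bound exceeds $2^{\ell(h-1)}$, so their payoffs need $\Omega(n\ell)$ bits where ours need $\ell$. By (6), $\Omega(\ell)$ bits are necessary if there are only $O(n)$ strategies.

II. *For $q=1$ every payoff is $\pm1$.* The optimal number of strategies is then of order $k\sqrt\ell+k\ell/\log k\ell$.

**Remark 3.** The proof of Theorem 1 does not assume that an equilibrium exists. Hence the minimax theorem for win–lose games immediately gives strong duality and strict complementarity for rational data.

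**Remark 4.** Each payoff in $P$ is determined by its position, together with the sign and one base-$2^q$ digit of at most one entry of the data. So $P$ can be written down in logarithmic space, and recovery needs only additions, a zero test and a rescaling. The reduction thus meets the requirement of Adler and von Stengel (2026, Section 7.1) that construction and recovery lie in NC.

**Remark 5.** Real data can be handled exactly if the data themselves may be payoffs. Choose an integer $L\ge2$ such that no basic solution of (5) has $0<\rho<2^{-L}$. Use $Dz$ in place of $f_0^+-f_0^-$ in the main rows. Build only the chain for $\theta$, by Lemma 2 with $q=0$, $g=\tau=\lceil\frac12\log L\rceil$ and $J=\lceil L/\tau\rceil$. Step 4 then applies to the game $W$ itself. This game has $O(k+L/\log L)$ strategies, and each of its payoffs is $0$, $\pm1$, or an entry of the data up to sign.

² Up to the extra variable $\theta$, system (4) is the one in Remark 2 of Adler and von Stengel (2026). They deduce its solvability from Tucker's theorem.

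³ Reading the solution from the row player's strategy is covered by passing to $-P^\top$.

## 4 Addendum: A Tournament Perspective

The game of Theorem 1 is not symmetric, and it may have many equilibria. We now show that both features can be removed, for all real data, if a final rounding is allowed.

A *tournament game* is a skew-symmetric matrix whose off-diagonal entries are $\pm1$. More generally, an *odd game* is a skew-symmetric matrix whose off-diagonal entries are odd integers. Every odd game has exactly one equilibrium (Laffond, Laslier, and Le Breton, 1997). Nothing below relies on this result except our use of the word "unique."

Call $\xi$ an *optimal vector* of a skew-symmetric matrix $K$ if $\xi\ge0$, $\xi\ne0$ and $K\xi\le0$. Skew-symmetry forces $\nu=0$ in any equilibrium, so both equilibrium strategies are optimal vectors.

**Theorem 3.** *Let $(A,b,c)$ be an $m\times n$ LP problem with real data of absolute value less than $2^\ell$, where $\ell\ge1$. Let $k=m+n+1$ and $0<\varepsilon\le1$. There is an explicit tournament game $T$ with $O(k(\ell+\log(k/\varepsilon)))$ strategies, and there are disjoint sets $V_0,\dots,V_k$ of strategies, such that the following hold for any equilibrium strategy $p$.*

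*(a) We have $p(V_0)>0$, and $\tilde z:=(p(V_1),\dots,p(V_k))/p(V_0)$ satisfies*

$$D\tilde z\le\varepsilon\mathbf 1\quad\text{and}\quad\tilde z-D\tilde z\ge(1-\varepsilon)\mathbf 1 .$$

*(b) There is an $\varepsilon_0>0$, depending only on $(A,b,c)$, such that if $\varepsilon<\varepsilon_0$, then at most $3k+1$ elimination steps turn $\tilde z$ into a Tucker vector. This gives an exact strictly complementary saddle point or an exact unbounded direction. For integer data one may take $\varepsilon_0=(2k2^\ell)^{-2k}$, so that $O(k^2(\ell+\log k))$ strategies suffice.*

The main work is to shrink the payoffs of an odd game without creating ties.⁴

**Lemma 3.** *Let $K$ be an $L$-bit odd game of order $N$. There is an explicit tournament game $T$ of order $9N(4L+1)$, with disjoint sets $V_i$ indexed by the strategies of $K$, such that $(p(V_i))_i$ is an optimal vector of $K$ whenever $p$ is an optimal vector of $T$.*

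*Proof.* Write $a\wedge a':=aa'^\top-a'a^\top$. Whenever strategies are added, we pad existing vectors and matrices with zeros.

**Step 1: Extensions.** Let $Q$ be an odd game, and let $a,a'$ be vectors of positive odd integers indexed by its strategies. Add two strategies $i,j$ and form the *extension*

$$Q':=Q+(e_i-a)\wedge(e_j-a').$$

This is again an odd game, because $a\wedge a'$ has even entries and the new off-diagonal entries are odd.

We claim that each optimal vector $(\xi,\xi_i,\xi_j)$ of $Q'$ restricts to an optimal vector $\xi$ of $Q$. Put $\phi:=\xi_i-a^\top\xi$ and $\psi:=\xi_j-a'^\top\xi$. Row $i$ says $\psi\le0$, row $j$ says $\phi\ge0$, and the old rows say

$$Q\xi-a\psi+a'\phi\le0 .$$

Hence $Q\xi\le0$. If $\xi=0$, the same inequalities give $\phi=\psi=0$, and so $\xi_i=\xi_j=0$, which is excluded. This proves the claim.

**Step 2: Halving.** Let $f_j$ be the vector with coordinates $\max\{K_{ji}-1,0\}$. Then

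$$K=\operatorname{sign}(K)+\sum_j e_j\wedge f_j,$$

and $\operatorname{sign}(K)$ is a tournament game. Call the terms $e_j\wedge f_j$ *pending*. At every stage a pending term will have the form $g\wedge f$. Here $g$ has entries in $\{0,\pm1,\pm2\}$, and $f$ is non-negative, even, and supported on the original strategies.

To process such a term, write $f=2f'+r$, where $f'$ is non-negative and even and $r$ has entries in $\{0,2\}$. Let $\mathbf 1$ be the vector of ones on the current strategies. Add four strategies, with unit vectors $e^1,\dots,e^4$, and put $\mathbf 1':=\mathbf 1+e^1+e^2$. Make two successive extensions, which add

$$(e^1-\mathbf 1-2g^-)\wedge(e^2-\mathbf 1-f')+(e^3-\mathbf 1'-f')\wedge(e^4-\mathbf 1'-2g^+) \tag{8}$$

to the current game. The part of (8) that involves $f'$ is $(g'-2g)\wedge f'$, where $g':=e^4-e^2-2e^1$. Expanding the rest, we find that the sum of $g\wedge f$ and (8) is

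$$S+\Gamma+g'\wedge f',$$

where

$$S:=(e^1-\mathbf 1)\wedge(e^2-\mathbf 1)+(e^3-\mathbf 1')\wedge(e^4-\mathbf 1'),$$

$$\Gamma:=g^+\wedge(r+2e^3-2\cdot\mathbf 1')+g^-\wedge(2\cdot\mathbf 1-r-2e^2).$$

The term $g'\wedge f'$ replaces $g\wedge f$ as a pending term. Since $f'\le f/2$, each original pending term vanishes after $L$ rounds. Performing $L$ rounds for each of them produces an odd game $W$ of order $N(4L+1)$.

Each $S$ is zero between old strategies and equals $\pm1$ at every off-diagonal position that involves one of its four new strategies. So $\operatorname{sign}(K)$ and the matrices $S$ add up to a tournament game.

In each $\Gamma$, the two bracketed vectors have entries in $\{0,\pm2\}$. Moreover, each strategy lies in the support of at most one processed $g$. So the matrices $\Gamma$ add up to $\sum_ie_i\wedge y_i$, where every entry of every $y_i$ has absolute value at most 4. Therefore $|W_{ij}|\le1+4+4=9$.

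**Step 3: Unit payoffs.** Replace each strategy $i$ of $W$ by the class $V_i:=\{i\}\times\mathbb Z_9$. Let $(i,s)$ beat $(i,s')$ when $s'-s\in\{1,2,3,4\}$ modulo 9. For $i<j$, let $(i,s)$ beat $(j,s')$ when the residue of $s'-s$ in $\{0,\dots,8\}$ is less than $(9+W_{ij})/2$, and let it lose otherwise.

This defines a tournament game $T$ in which every row and column of block $(i,j)$ sums to $W_{ij}$. If $p$ is an optimal vector of $T$, then summing the rows in each class shows that $(p(V_i))_i$ is an optimal vector of $W$. By repeated use of Step 1, its restriction to the original strategies is an optimal vector of $K$. □

*Proof of Theorem 3.* Consider the skew-symmetric matrix

$$G:=\begin{bmatrix}0&0&0&-\mathbf 1^\top\\0&0&D&D+I\\0&D&0&0\\ \mathbf 1&D-I&0&0\end{bmatrix},$$

which acts on vectors $\xi=(\theta,z,u,v)\in\mathbb R^{3k+1}$. The coordinate $\theta$ has index 0. Put $\eta:=\varepsilon/2$ and $\delta:=\eta^2/(8k)$.

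Obtain $K$ from $(G+\eta\,e_0\wedge\mathbf 1)/\delta$ by rounding each entry above the diagonal to a nearest odd integer and completing by skew-symmetry. No entry moves by more than 1, and the entries of $K$ have $O(\ell+\log(k/\varepsilon))$ bits. Let $T$ be the tournament game that Lemma 3 assigns to $K$. Let $V_0,\dots,V_k$ be the classes of $\theta,z_1,\dots,z_k$.

By Lemma 3, $p$ gives an optimal vector $\xi$ of $K$, which we scale to be a probability vector. Then $\tilde z=z/\theta$ provided that $\theta>0$. Also $(G+\eta\,e_0\wedge\mathbf 1)\xi\le\delta\mathbf 1$, which says

$$\mathbf 1^\top v\ge\eta(1-\theta)-\delta,\qquad D(u+v)+v\le(\eta\theta+\delta)\mathbf 1, \tag{9}$$

$$Dz\le(\eta\theta+\delta)\mathbf 1,\qquad Dz-z+\theta\mathbf 1\le(\eta\theta+\delta)\mathbf 1. \tag{10}$$

Suppose that $\eta\theta<\delta$. The first inequality in (9) gives $\mathbf 1^\top v>\eta-2\delta\ge\eta/2$. Multiplying the second by $(u+v)^\top$ gives $v^\top v\le\eta\theta+\delta<2\delta$. By the Cauchy–Schwarz inequality,

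$$\eta^2/4<(\mathbf 1^\top v)^2\le k\,v^\top v<2k\delta=\eta^2/4,$$

which is impossible. Hence $\eta\theta\ge\delta>0$, and so $\eta\theta+\delta\le\varepsilon\theta$. Dividing (10) by $\theta$ proves (a).

For (b), consider the system of $2k$ equations in $3k+1$ variables

$$Dz+\sigma-\rho\mathbf 1=0,\qquad(D-I)z+\sigma'-\rho\mathbf 1=-\mathbf 1,\qquad(z,\sigma,\sigma',\rho)\ge0 .$$

Choose $\varepsilon_0>0$ so that no basic solution has $0<\rho<\varepsilon_0$. This is possible because there are finitely many basic solutions. For integer data, Lemma 1(b) permits the stated value.

By (a), the system has a solution with $z=\tilde z$ and $\rho=\varepsilon$. Lemma 1(a) turns it into a basic solution with $\rho\le\varepsilon<\varepsilon_0$, and hence with $\rho=0$. The $z$ of that solution is a Tucker vector. □

The proof uses the minimax theorem nowhere. Consequently, the existence of an equilibrium in every generalized rock–paper–scissors game is enough to give strong duality, with strict complementarity, for every LP problem over the reals.

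⁴ Fisher and Ryan (1995) study how small the equilibrium probabilities of a tournament game can be. Brandt and Fischer (2008) use linear programming to compute equilibrium supports when ties are allowed. Relaxing a system slightly and then rounding, as in Theorem 3(b), is familiar from Khachiyan (1979).

## References

Abbott, T., D. Kane, and P. Valiant (2005): "On the complexity of two-player win-lose games," in *Proceedings of the 46th IEEE Symposium on Foundations of Computer Science*, 113–122.

Adler, I. (2013): "The equivalence of linear programs and zero-sum games," *International Journal of Game Theory*, 42, 165–177.

Adler, I. and B. von Stengel (2026): "Simplified equivalence of linear programming and zero-sum games," arXiv:2612.00930.

Alon, N. and V. H. Vu (1997): "Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs," *Journal of Combinatorial Theory, Series A*, 79, 133–160.

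Brandt, F. and F. Fischer (2008): "Computing the minimal covering set," *Mathematical Social Sciences*, 56, 254–268.

Brooks, B. and P. J. Reny (2023): "A canonical game—75 years in the making—showing the equivalence of matrix games and linear programming," *Economic Theory Bulletin*, 11, 171–180.

Dantzig, G. B. (1951): "A proof of the equivalence of the programming problem and the game problem," in *Activity Analysis of Production and Allocation*, ed. by T. C. Koopmans, Wiley, 330–335.

Fisher, D. C. and J. Ryan (1992): "Optimal strategies for a generalized 'scissors, paper, and stone' game," *American Mathematical Monthly*, 99, 935–942.

——— (1995): "Probabilities within optimal strategies for tournament games," *Discrete Applied Mathematics*, 56, 87–91.

Hansen, K. A., R. Ibsen-Jensen, V. V. Podolskii, and E. Tsigaridas (2013): "Patience of matrix games," *Discrete Applied Mathematics*, 161, 2440–2459.

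Itai, A. (1978): "Two-commodity flow," *Journal of the ACM*, 25, 596–611.

Khachiyan, L. G. (1979): "A polynomial algorithm in linear programming," *Soviet Mathematics Doklady*, 20, 191–194.

Laffond, G., J.-F. Laslier, and M. Le Breton (1993): "The bipartisan set of a tournament game," *Games and Economic Behavior*, 5, 182–201.

——— (1997): "A theorem on symmetric two-player zero-sum games," *Journal of Economic Theory*, 72, 426–431.

Pippenger, N. (1980): "On the evaluation of powers and monomials," *SIAM Journal on Computing*, 9, 230–250.

Tucker, A. W. (1956): "Dual systems of homogeneous linear relations," in *Linear Inequalities and Related Systems*, ed. by H. W. Kuhn and A. W. Tucker, Princeton University Press, 3–18.

von Stengel, B. (2024): "Zero-sum games and linear programming duality," *Mathematics of Operations Research*, 49, 1091–1108.
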